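# The Price of a Single Register in Sequential Testing by Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

The interior-point bettor of Chen and Wang stores one number and updates it by a fixed order-preserving map. It keeps neither a clock nor a variance estimate. We ask how quickly a bettor of this kind can reject a false null hypothesis, and we answer up to universal constants.

For one-sided testing with an unknown gap $\Delta$, an expected rejection time of order $\Delta^{-2}f(\ln(1/\Delta))$, with $f$ nondecreasing, is attainable if and only if $\int^\infty f^{-2}<\infty$. The classical adaptation factor $\ln\ln(1/\Delta)$ is thus replaced by slightly more than $\sqrt{\ln(1/\Delta)}$. A damped barrier update attains every feasible rate. For two-sided testing, no such bettor has power one.

We also show that the original one-sided method has power one exactly when its learning rate satisfies $\eta\le1$. For $\eta<1$ it earns a fixed fraction of the log-wealth of every constant bet on every sequence, up to a horizon-free constant. At $\eta=1$ its growth rate drops from order $\Delta^2$ to order $\Delta^3$.

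## 1 Introduction

In testing by betting, a player chooses a bet $\theta_t\in\mathcal K$, observes a payoff $z_t\in[-1,1]$, and updates the wealth by

$$W_0=1,\qquad W_t=W_{t-1}(1+\theta_tz_t).$$

The null hypothesis is rejected at $\tau:=\inf\{t:W_t\ge1/\alpha\}$. We consider the two tasks studied by Chen and Wang [CW25], whose $g_t$ is our $-z_t$. The observations $X_t,Y_t$ lie in $[0,1]$.

> **(One-sided testing):** $z_t=X_t-\mu_0$ and $\mathcal K=[0,1]$. Test $\mathcal H_0:\mathbb E z_t\le0$ against $\mathcal H_1:\mathbb E z_t>0$.
>
> **(Difference-in-means testing):** $z_t=X_t-Y_t$ and $\mathcal K=[-1,1]$. Test $\mathcal H_0:\mathbb E z_t=0$ against $\mathcal H_1:\mathbb E z_t\neq0$.

Chen and Wang choose the bets by Follow-the-Regularized-Leader with a logarithmic barrier and a constant learning rate (FTRL+Barrier). Their aim is to use all of $\mathcal K$ at the computational cost of Online Newton Step (ONS).

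Their method has a further feature. ONS keeps a sum of squared gradients along with its bet, and a general mixture of constant bets needs two counters even for coin tosses. FTRL+Barrier keeps only its current bet. Moreover, for learning rates up to one, the local-norm bound behind its analysis implies that a larger bet today leads to a larger bet tomorrow, given the same payoff. We call a strategy with this structure a *one-register bettor*.

A single register must represent both how large the signal appears to be and how much evidence supports that estimate. *Can a one-register bettor have power one, and if so, how many extra samples does it need?*

Our main result characterizes the attainable rejection times in one-sided testing (Theorem 2). Write $L:=\ln(1/\alpha)$, and suppose the bias $\Delta$ of a coin is known only to be at least $\Delta_0$. Then the best worst-case value of $\Delta^2\mathbb E[\tau]$ among one-register bettors is

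$$\Theta\Big(L+\sqrt{L\ln(1/\Delta_0)}\Big).$$

For unrestricted bettors, the second term is only $\ln\ln(1/\Delta_0)$. Our lower bound assumes no continuity of the update. The upper bound comes from a new closed-form algorithm whose guarantee improves on the one known for ONS (Theorem 1). In difference-in-means testing, one register is never enough for power one (Theorem 3).

We then determine the behavior of one-sided FTRL+Barrier itself (Theorems 4 and 5). Its barrier has a term at the zero bet, which [CW25] include to obtain a closed-form update. That term turns out to give the test its power against weak signals. All of our results are theoretical.

## 2 Preliminaries

### 2.1 Definition: Level-$\alpha$ test with power one

Payoffs are i.i.d. unless stated otherwise, and $\mathcal F_t:=\sigma(z_1,\dots,z_t)$. Under $\mathcal H_0$ the wealth is a nonnegative supermartingale, so Ville's inequality gives $\mathbb P(\tau<\infty)\le\alpha$ for every bettor. The test has *power one* if $\tau<\infty$ almost surely under every alternative. We write $\omega_*:=\max_{\theta\in\mathcal K}\mathbb E\ln(1+\theta z)$ and denote the maximizer by $\theta_*$.

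Our upper bounds hold for all payoff distributions on $[-1,1]$. Our lower bounds use only the *coin*

$$\mathbb P_\Delta(z_t=\pm\tfrac12)=\tfrac12\pm\Delta .$$

It has mean $\Delta$, and $\omega_*\sim2\Delta^2$ as $\Delta\downarrow0$. It occurs in both tasks when $X_t$ is Bernoulli and $\mu_0=\frac12$ or $Y_t\equiv\frac12$. We often use $\ln(1+y)\le y-y^2/4$ for $y\in(-1,1]$.

### 2.2 Definition: One-register bettors

A *one-register bettor* consists of a set of states $S\subseteq\mathbb R$, an initial state $x_1\in S$, and maps $\beta:S\to\mathcal K$ and $F:S\times[-1,1]\to S$. The maps $\beta$ and $F(\cdot,z)$ must be nondecreasing for every $z$. The bettor plays

$$\theta_t=\beta(x_t),\qquad x_{t+1}=F(x_t,z_t).$$

All of these objects may depend on $\alpha$. We let the recursion continue after $\tau$.

Some condition such as monotonicity is needed, since otherwise the digits of one real number could store the whole history. The class contains constant bets, mixtures of two constant bets, and all decreasing deterministic schedules (take $x_t=-t$).

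FTRL+Barrier uses $R(\theta)=-\ln\theta-\ln(1-\theta)$ in one-sided testing and $R(\theta)=-\ln(1+\theta)-\ln(1-\theta)$ in difference-in-means testing. With $\varphi:=(R')^{-1}$, it reads

$$x_1=0,\qquad\theta_t=\varphi(x_t),\qquad x_{t+1}=x_t+\eta b_t,\qquad b_t:=\frac{z_t}{1+\theta_tz_t}.\tag{1}$$

Here $\partial x_{t+1}/\partial x_t=1-\eta b_t^2/R''(\theta_t)$, and $b_t^2\le(1-|\theta_t|)^{-2}\le R''(\theta_t)$. Hence (1) is a one-register bettor whenever $\eta\le1$.

### 2.3 Related works

**Rejection times.** For unrestricted power-one tests, the rate $\Delta^{-2}\ln\ln(1/\Delta)$ goes back to [Far64, RS74]. General lower bounds and log-optimal tests appear in [ARR25, WSSJ25]. Orabona [Ora26] shows that suitable mixtures have expected rejection time asymptotic to $(L+\ln\max\{1,\ln(1/|\theta_*|)\})/\omega_*$, uniformly as $\alpha\to0$, and that this is minimax. The bound for ONS in [CCWR23] is $O(\Delta^{-2}(L+\ln(1/\Delta)))$. Bets that decrease on a schedule are studied in [WSR24]. The role of $\sum_t\theta_t^2$ under the null, which is central to our lower bound, is studied in [WAR26].

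**Barriers and portfolios.** The usual analysis of barrier FTRL [AHR12] gives a regret term of order $\eta T$, and [TLL23] give data-dependent refinements. Our Theorem 4 is instead multiplicative and has no term in $T$. Logarithmic regret is attainable with more memory [CO96], including memory independent of $T$ [P26].

**Limited memory.** Testing with finitely many states was studied by Cover and Hellman [Cov69, HC70]; see the survey [BOS24]. We allow a continuum of states and restrict the update instead, so that the state is a stochastically monotone Markov chain in the sense of [Dal68]. We know of no earlier study of power-one tests under this restriction.

## 3 Main results: Testing by Betting with One Register

### 3.1 Damped-Barrier for One-Sided Testing

Our algorithm runs a barrier update but stakes only a fraction $w(x)$ of the resulting point $x$. Call $w:(0,\frac12]\to(0,\frac1{10}]$ a *damping function* if $xw(x)$ is nondecreasing, $w(x)^2/\sqrt x$ is nonincreasing, and

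$$I(w):=\int_0^{1/2}w(x)^2\,\frac{dx}x<\infty .$$

> **Algorithm 1** (Damped-Barrier)
>
> **Init:** $x_1=1/2$. **Require:** a damping function $w$.
>
> **For** $t=1,2,\dots$
> 1. Play $\theta_t=\beta(x_t):=x_tw(x_t)$ and observe $z_t$.
> 2. Update $x_{t+1}=\min\{\frac12,\ x_t(1+x_tz_t)\}$.

This is a one-register bettor, because $1+2xz\ge0$ for $x\le\frac12$. The identity

$$\frac1{x(1+xz)}=\frac1x-\frac z{1+xz}\tag{2}$$

shows that the update is a projected mirror descent step with barrier $-\ln x$ and learning rate one.

> **Theorem 1.** Suppose that $\mathbb E[z_t|\mathcal F_{t-1}]\ge\Delta>0$ and $\mathbb E[z_t^2|\mathcal F_{t-1}]\le\sigma^2$ for all $t$. Let $x_\circ:=\min\{\frac12,\frac{\Delta}{4\sigma^2}\}$. Then Algorithm 1 satisfies
> $$\mathbb E[\tau]\le\frac{12\,\big(\ln(2/\alpha)+5I(w)\big)}{\Delta\,x_\circ\,w(x_\circ/3)}.$$

*Proof.* We use the potentials

$$h_1(x):=\int_0^xw(u)^2\frac{du}u,\qquad h_2(x):=(x_\circ/x-1)_+^2 .$$

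Fix a round with state $x$, bet $\theta$ and next state $x'$. Expectations below are conditional on the past.

The function $h_1$ is increasing, and it is concave as a function of $\sqrt x$. For $|y|\le\frac12$ we have $2(\sqrt{1+y}-1)=y-(\sqrt{1+y}-1)^2\le y-y^2/5$. Therefore

$$h_1(x')-h_1(x)\le2w(x)^2(\sqrt{1+xz}-1)\le w(x)\theta z-\theta^2z^2/5 .$$

Since $\ln(1+\theta z)\ge\theta z-\theta^2z^2$ and $w\le\frac1{10}$,

$$\mathbb E\big[\ln(1+\theta z)-5(h_1(x')-h_1(x))\big]\ge\theta\Delta/2 .\tag{3}$$

Next let $b:=z/(1+xz)$. The truncation at $\frac12$ does not change the value of $h_2$, so (2) gives

$$h_2(x')-h_2(x)\le-2(x_\circ/x-1)_+\,x_\circ b+x_\circ^2b^2 .$$

We have $\mathbb Eb^2\le4\sigma^2$. If $x\le x_\circ$, we also have $\mathbb Eb\ge\Delta-2x\sigma^2\ge\Delta/2$. Hence

$$\mathbb E[h_2(x')-h_2(x)]\le x_\circ\Delta\big(1-(x_\circ/x-1)_+\big).\tag{4}$$

Put $\beta_\circ:=\beta(x_\circ/3)$ and

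$$\Phi_t:=\ln W_t-5h_1(x_{t+1})-\frac{\beta_\circ}{4x_\circ}h_2(x_{t+1}).$$

If $x\ge x_\circ/3$, then $\theta\ge\beta_\circ$, and (3) and (4) show that the drift of $\Phi$ is at least $\beta_\circ\Delta/4$. If $x<x_\circ/3$, the right side of (4) is at most $-x_\circ\Delta$, and the same bound holds. Finally, $\Phi_0=-5I(w)$ and $\Phi_{\tau\wedge T}\le\ln(2/\alpha)$. Optional stopping at $\tau\wedge T$, followed by $T\to\infty$, completes the proof. ∎

**Example 1** *(A closed-form choice).* For $L\ge1$, let $\ell(x):=5+\ln(1/x)/L$ and $w:=1/(10\sqrt\ell\,\ln\ell)$. Then $0\le d\ln w/d\ln x\le\frac14$ and $I(w)\le L$, so $w$ is a damping function. For i.i.d. payoffs with mean $\Delta$ and second moment $\sigma^2$, we have $\omega_*\le\max_{\theta\in[0,1]}(\theta\Delta-\theta^2\sigma^2/4)\le4\Delta x_\circ$. Thus

$$\mathbb E[\tau]=O\Big(\frac{L\sqrt{\ell_\circ}\,\ln\ell_\circ}{\omega_*}\Big),\qquad\ell_\circ:=5+\frac{\ln(3/x_\circ)}L .$$

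The numerator is always $O(L+\ln(1/\Delta))$, as for ONS. At fixed $\alpha$ it is $O(\sqrt{\ln(1/\Delta)}\,\ln\ln(1/\Delta))$.

### 3.2 The Attainable Rejection Times

Informally, Algorithm 1 pays about $w^2$ in log-wealth for each dyadic scale of bets that it passes through. On reaching the right scale, it earns about a fraction $w$ of the optimal growth. The next theorem shows that no one-register bettor has a better trade-off. Let $\Delta_j:=2^{-j-1}$ for $j\ge1$.

> **Theorem 2.** There is a universal constant $C$ such that the following holds in one-sided testing for all $\alpha\le1/3$.
>
> (a) For every one-register bettor, the numbers $f_j:=4^{-j}\,\mathbb E_{\Delta_j}[\tau]$ satisfy
> $$f_j\ge L\quad\text{for all }j,\qquad\sum_{j\ge1}\frac1{f_j^2}\le\frac CL .$$
>
> (b) Conversely, let $f_j\in[L,\infty]$ satisfy $\sum_jf_j^{-2}\le1/L$. Then Algorithm 1 with a suitable $w$ has $\mathbb E[\tau]\le C4^jf_j$ for every $j$ and every alternative with mean at least $\Delta_j$.

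*Proof of (b).* We may assume that some $f_j$ is finite. Take

$$w(x)^2:=\frac{L^2}{700}\sum_{j\ge1}f_j^{-2}\min\{2^jx,(2^jx)^{-1}\}^{1/2}.$$

The sum of the last factors over $j$ is at most $2/(1-2^{-1/2})<7$, so $w\le\frac1{10}$. The monotonicity of $x^2w^2$ and of $w^2/\sqrt x$ holds term by term. Also $I(w)\le4L/700$. Apply Theorem 1 with $\Delta=\Delta_j$ and $\sigma=1$. Then $x_\circ/3=2^{-j}/24$, and $w(x_\circ/3)$ is at least a constant times $L/f_j$. ∎

*Proof of (a).* Write $s_t:=\theta_t/2$ and $\varepsilon_t:=2z_t\in\{\pm1\}$. Under $\mathbb P_{\Delta_j}$ the signs have mean $\mu:=2^{-j}$. An unsubscripted $\mathbb E$ or $\mathbb P$ refers to this law. The letter $C$ denotes universal constants. Note that $L\ge1$.

The likelihood ratio $\Lambda_n:=\prod_{t\le n}(1+\mu\varepsilon_t)$ satisfies

$$\mathbb E_0\Lambda_n^2\le e^{n\mu^2},\qquad\mathbb E_0\Lambda_n^4\le e^{6n\mu^2}.$$

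By Pinsker's inequality, every $\mathcal F_n$-measurable $G\in[0,1]$ satisfies

$$|\mathbb EG-\mathbb E_0G|\le\mu\sqrt n.\tag{5}$$

Indices with $f_j=\infty$ contribute nothing, so assume $f_j<\infty$. Optional stopping gives

$$L\le\mathbb E\ln W_\tau\le\mathbb E\sum_{t\le\tau}(\mu s_t-s_t^2/4).$$

Each summand is at most $\mu^2$, which proves $f_j\ge L$. Let $A:=\mathbb E\sum_{t\le\tau}s_t^2$. Since $\mu s-s^2/8\le2\mu\min\{s,\mu\}$, we also get

$$L+\frac A8\le2\mu\,\mathbb E\sum_{t\le\tau}\min\{s_t,\mu\}.\tag{6}$$

We will compare both sides of (6) with one function of the null process:

$$u_t:=\mathbb E_0\big[\min\{s_t^2,1/t\};\tau\ge t\big]+\mathbb P_0(\tau=t),\qquad U(n):=L+\sum_{t\le n}u_t .$$

Let $J:=\min_i\lceil i+10f_i\rceil$, and let $i$ attain this minimum. Steps 1–3 concern a fixed $j\ge J$.

**Step 1: Little time is spent at or above the initial state.** Let $H:=\mathbb E\,\#\{t\le\tau:x_t\ge x_1\}$. We claim that

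$$\mu^2H\le(A+1)/288 .\tag{7}$$

Put $m:=\lceil2\cdot4^if_i\rceil\le3\cdot4^if_i$ and $p:=e^{-3f_i}/16<1/288$. Since $j-i\ge10f_i$ and $f_i\ge1$,

$$\mu^2m\le3f_i4^{-10f_i}\le p^2 .$$

Markov's inequality gives $\mathbb P_{\Delta_i}(\tau\le m)\ge\frac12$. Cauchy–Schwarz then gives $\mathbb P_0(\tau\le m)\ge\frac14e^{-3f_i}=4p$.

Let $Q_t:=\min\{1,\sum_{r=t}^{t+m-1}s_r^2\}$. Under $\mathbb P_0$, the martingale with increments $s_t\varepsilon_t\mathbf 1\{\sum_{r\le t}s_r^2<1\}$ has second moment at most $\mathbb E_0Q_1$ at time $m$. On $\{\tau\le m,\ Q_1<1\}$ its value at time $\tau$ is at least $\ln W_\tau\ge1$. Kolmogorov's maximal inequality yields

$$\mathbb P_0(\tau\le m)\le\mathbb P_0(Q_1=1)+\mathbb E_0Q_1\le2\,\mathbb E_0Q_1 .$$

So $\mathbb E_0Q_1\ge2p$, and (5) gives $\mathbb EQ_1\ge p$.

By monotonicity, $\mathbb E[Q_t|\mathcal F_{t-1}]\ge p$ whenever $x_t\ge x_1$. On every path, $\sum_{t\le\tau}Q_t\le m\sum_{t\le\tau}s_t^2+m$. Hence $pH\le m(A+1)$, and (7) follows.

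**Step 2: The gain at scale $j$ is limited by the increments of $U$ near time $4^j$.** Let

$$N=N_j:=4^{j-4},\qquad d_{j,k}:=U(2(k+1)N)-U(N),$$

so that $N\mu^2=1/256$. Fix an integer $n\in[N,2N)$. Let $q\in S$ be a median of $x_{n+1}$ under $\mathbb P_0(\cdot\,|\,\tau>n)$. Since $\mathbb P_0(\tau>n)\ge\frac12$,

$$\mathbb P_0(x_{n+1}\le q)\ge\tfrac14,\qquad\mathbb P_0(x_{n+1}\ge q,\ \tau>n)\ge\tfrac14 .\tag{8}$$

Call a state $x$ *intermediate* if $q<x<x_1$. Started from such a state, the chain is at most $q$ after $n$ rounds with $\mathbb P_0$-probability at least $\frac14$, by monotonicity and (8). By (5), the corresponding $\mathbb P$-probability is at least $\frac18$.

Call a time $t$ a *root* if $t\le n$ or $x_t$ is not intermediate. By stepping back $n$ rounds at a time, we can write any time as $t+kn$, where $t$ is a root and $x_{t+n},\dots,x_{t+kn}$ are intermediate. The Markov property therefore gives

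$$\mathbb E\sum_{t\le\tau}\min\{s_t,\mu\}\le\mathbb E\sum_{\text{roots }t\le\tau}\zeta(x_t),\qquad\zeta(x):=\sum_{k\ge0}\mathbb E^x\big[\min\{s_{kn+1},\mu\};B_k\big].$$

Here the superscript is the initial state. The event $B_k$ says that the states after $n,2n,\dots,kn$ rounds are all intermediate.

For $k\ge1$ we have $\mathbb P^x(B_k)\le(7/8)^{k-1}$, so $\zeta\le9\mu$ everywhere. The expected number of roots $t\le\tau$ with $x_t>q$ is at most $2N+H$. By (7),

$$18\mu^2(2N+H)\le\tfrac14+\tfrac A{16}.$$

Writing $\zeta_n:=\sup_{x\le q}\zeta(x)$, we obtain from (6) that

$$L-\tfrac14+\tfrac A{16}\le2\mu\,\mathbb E[\tau]\,\zeta_n=2f_j\,\zeta_n/\mu .\tag{9}$$

To bound $\zeta_n$, note that $g_k(x):=\mathbb E_0^x[\min\{s_{kn+1},\mu\}^2]$ is nondecreasing. For $x\le q$, (8) gives

$$g_k(x)\le4\,\mathbb E_0[g_k(x_{n+1});\tau>n]=4v_{k,n},\qquad v_{k,n}:=\mathbb E_0\big[\min\{s_{(k+1)n+1},\mu\}^2;\tau>n\big].$$

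By Hölder's inequality, the $k$th term of $\zeta(x)$ is then at most

$$(\mathbb E_0\Lambda_{kn}^4)^{1/4}\,\mathbb P_0^x(B_k)^{1/4}\,g_k(x)^{1/2}\le Cr^k\sqrt{v_{k,n}},\qquad r:=e^{3/256}(3/4)^{1/4}<1 .$$

The time $t=(k+1)n+1$ lies in $(N,2(k+1)N]$, so $\mu^2\le(k+1)/t$. Splitting according to whether $\tau\ge t$ gives

$$v_{k,n}\le(k+1)\,u_{(k+1)n+1}+\mu^2d_{j,k}.$$

Distinct values of $n$ give distinct times $t$. The average of $v_{k,n}$ over $n\in[N,2N)$ is thus at most $256\mu^2(k+2)d_{j,k}$. The left side of (9) does not depend on $n$. Averaging (9) and using Jensen's inequality, we conclude that

$$L-\tfrac14+\tfrac A{16}\le Cf_j\sum_{k\ge0}r^k\sqrt{(k+2)d_{j,k}} .\tag{10}$$

**Step 3: The earlier scales must be paid for.** By (5),

$$A\ge\sum_{t\le N}\mathbb E\big[\min\{s_t^2,1/t\};\tau\ge t\big]\ge U(N)-L-\alpha-\sum_{t\le N}\frac\mu{\sqrt t}\ge U(N)-L-1 .$$

So the left side of (10) is at least $U(N)/16$. By Cauchy–Schwarz,

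$$\frac1{f_j^2}\le C\sum_{k\ge0}r^k(k+2)\frac{d_{j,k}}{U(N_j)^2}.\tag{11}$$

**Step 4: Summing over scales.** We have $d_{j,k}\le\ln(2k+2)+1\le k+2$ and $U\ge1$. Hence $U(2(k+1)N_j)\le(k+3)U(N_j)$. Since $2(k+1)N_j\le N_{j+k+1}$,

$$\frac{d_{j,k}}{U(N_j)^2}\le(k+3)\Big(\frac1{U(N_j)}-\frac1{U(N_{j+k+1})}\Big).$$

The sum over $j\ge J$ telescopes to at most $(k+3)(k+1)/L$. Together with (11), this gives $\sum_{j\ge J}f_j^{-2}\le C/L$.

For $j<J$, the definition of $J$ implies $f_j>(J-1-j)/10$. Thus

$$\sum_{j<J}f_j^{-2}\le\sum_{k\ge0}\max\{L,k/10\}^{-2}\le C/L .\qquad∎$$

> **Corollary 1.** Let $\alpha\le1/3$.
>
> (i) For $0<\Delta_0\le\frac14$, the infimum over one-register bettors of $\sup_{\Delta\in[\Delta_0,1/4]}\Delta^2\mathbb E_\Delta[\tau]$ is $\Theta\big(L+\sqrt{L\ln(1/\Delta_0)}\big)$, with universal constants.
>
> (ii) Let $f$ be positive and nondecreasing. Some one-register bettor has $\mathbb E_\Delta[\tau]=O(\Delta^{-2}f(\ln(1/\Delta)))$ as $\Delta\downarrow0$ if and only if $\int_1^\infty f(v)^{-2}dv<\infty$.

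*Proof.* For (i), the interval contains $n=\Theta(\ln(1/\Delta_0))$ of the points $\Delta_j$, $j\ge1$. Theorem 2(a) gives $\max_{j\le n}f_j\ge\max\{L,\sqrt{Ln/C}\}$. For the upper bound, use Theorem 2(b) with $f_j=\max\{L,\sqrt{L(n+1)}\}$ for $j\le n+1$ and $f_j=\infty$ otherwise.

For (ii), the integral converges exactly when $\sum_jf(j\ln2)^{-2}$ does. Necessity follows from (a). Sufficiency follows from (b), with $f_j$ a large multiple of $f(j\ln2)$. ∎

On coin tosses, the bet of any mixture is a function of $t$ and $\sum_{s<t}z_s$. Two counters therefore suffice for the iterated-logarithm rate. By Corollary 1, one register cannot even reach $\Delta^{-2}\sqrt{\ln(1/\Delta)}$.

### 3.3 Difference-in-Means Testing

To detect a weak signal, a bettor must be able to keep its stakes small. The next lemma makes this precise and does not use monotonicity.

> **Lemma 1.** Consider a recursion $\theta_t=\beta(x_t)\in[-1,1]$, $x_{t+1}=F(x_t,z_t)$. Suppose there are $m$ and $\epsilon>0$ such that, from every state, some sequence of fewer than $m$ coin tosses leads to a bet with $|\theta|\ge\epsilon$. Then $\limsup_{\Delta\to0}\mathbb P_\Delta(\tau<\infty)\le\alpha$.

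*Proof.* We have $\mathbb E_0\sqrt{1+\theta z}\le1-\theta^2/32$. The given sequence has probability at least $2^{-m}$ and leaves wealth at least $2^{-m}$. Hence $\mathbb E_0^x\sqrt{W_m}\le1-c$ for every state $x$, where $c:=2^{-3m/2}\epsilon^2/32$.

The likelihood ratio over $m$ rounds is at most $(1+2|\Delta|)^m$. For small $|\Delta|$, it follows that $\mathbb E_\Delta\sqrt{W_{km}}\le(1-c/2)^k$. Therefore

$$\mathbb P_\Delta\big(km<\tau\le(k+1)m\big)\le\mathbb P_\Delta(W_{km}\ge2^{-m})\le2^{m/2}(1-c/2)^k .$$

By dominated convergence, $\mathbb P_\Delta(\tau<\infty)\to\mathbb P_0(\tau<\infty)\le\alpha$. ∎

> **Theorem 3.** In difference-in-means testing, no one-register bettor has power one, for any $\alpha\in(0,1)$. Moreover, FTRL+Barrier with any fixed $\eta>0$ satisfies $\limsup_{\Delta\to0}\mathbb P_\Delta(\tau<\infty)\le\alpha$.

*Proof.* Suppose that some sequence of tosses leads from a state $x$ to a state $x'$ with $\beta(x)>0>\beta(x')$. Every state above $x$ bets at least $\beta(x)$. The same sequence takes every state below $x$ to a bet of at most $\beta(x')$. So Lemma 1 applies. The case $\beta(x)<0<\beta(x')$ is symmetric.

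Otherwise, no path contains bets of both signs. If all bets vanish, the test never rejects. If not, take a shortest history after which the bet is nonzero. The wealth is still one at that point. Given this history, the wealth is a supermartingale under every coin whose bias is opposite in sign to that bet. The test then fails to reject with conditional probability at least $1-\alpha$.

For FTRL+Barrier, $|b_t|\ge\frac13$ on coin tosses, so $\max\{|x_t|,|x_{t+1}|\}\ge\eta/6$. Lemma 1 applies with $m=2$ and $\epsilon=\varphi(\eta/6)$. ∎

Theorem 2 of [CW25] asserts power one for fixed $\eta\le\frac14$. Theorem 3 shows that this assertion fails in difference-in-means testing. The argument there appeals to a no-regret property that a fixed learning rate does not provide. The level-$\alpha$ guarantee is unaffected. Power one is restored by running two one-sided tests at level $\alpha/2$, one on $z_t$ and one on $-z_t$.

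### 3.4 FTRL+Barrier for One-Sided Testing

We now study (1) with $R(\theta)=-\ln\theta-\ln(1-\theta)$. Let $\Psi$ be the convex conjugate of $R$, so that $\Psi'=\varphi$. Define

$$\xi_t:=\ln(1+\theta_tz_t)-\frac{\Psi(x_{t+1})-\Psi(x_t)}\eta .$$

Then

$$\ln W_T=\frac{\Psi(x_{T+1})-\Psi(0)}\eta+\sum_{t\le T}\xi_t .\tag{12}$$

> **Lemma 2.** Let $\eta\le1$, $\rho:=\frac{1-\eta}{1+\eta}$ and $\psi(y):=-\ln(1-y)-y$. Then $\xi_t\ge\rho\,\psi(\theta_tb_t)\ge0$.

The proof is in Appendix A.

> **Theorem 4.** Let $\eta<1$. For every sequence of payoffs, every $T$ and every $u\in(0,1]$,
> $$\ln W_T\ge\rho\sum_{t\le T}\ln(1+uz_t)-\frac{D(u)}\eta,\qquad D(u):=\ln\frac1{4\rho u(1-\rho u)}.$$
> Consequently, under every alternative,
> $$\mathbb E[\tau]\le\frac{\ln(2/\alpha)+D(\theta_*)/\eta}{\rho\,\omega_*}.$$

*Proof.* Since $1+\theta_tz_t=1/(1-\theta_tb_t)$,

$$\ln(1+uz_t)=\ln(1+\theta_tz_t)+\ln(1+(u-\theta_t)b_t)\le\psi(\theta_tb_t)+ub_t .$$

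We have $\Psi(0)=-R(\frac12)$, and Fenchel's inequality gives $\Psi(x_{T+1})\ge\rho u\eta\sum_{t\le T}b_t-R(\rho u)$. Substituting these facts and Lemma 2 into (12) proves the first claim. For the second, take $u=\theta_*$ and apply Wald's identity at $\tau\wedge T$, using $W_{\tau\wedge T}\le2/\alpha$. ∎

For $\eta=\frac14$ the guaranteed fraction is $\frac35$. A bettor confined to $[0,\frac12]$, such as the usual ONS, cannot guarantee more than $\frac12$, as a small constant payoff shows. Theorem 4 also does without the linear growth of cumulative gradients assumed in [CW25]. By (15) below, that assumption fails for every coin with $0<\Delta<\frac14$.

The next theorem shows that the threshold $\eta=1$ is sharp.

> **Theorem 5.** One-sided FTRL+Barrier has power one if and only if $\eta\le1$. Let $\gamma(\Delta)$ be any limit point of $T^{-1}\mathbb E_\Delta\ln W_T$ as $T\to\infty$. Then, as $\Delta\downarrow0$:
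>
> (a) if $\eta<1$, then $\gamma(\Delta)/\omega_*\to\dfrac{2(1-\eta)}{2-\eta}$;
>
> (b) if $\eta=1$, then $\gamma(\Delta)=\Theta(\Delta^3)$;
>
> (c) if $\eta>1$, then $\limsup\mathbb P_\Delta(\tau<\infty)\le\alpha$.

The proof is in Appendix B. The critical value $\eta=1$ is the one used in the simulations of [CW25]. Part (b) concerns long-run growth under weak signals, a regime those simulations do not address.

## 4 Conclusion

A single order-preserving register suffices for a one-sided test with power one, but not for a two-sided test. In the one-sided problem, adapting to an unknown gap costs about $\sqrt{\ln(1/\Delta)}$, and a damped barrier update is optimal up to a constant factor.

We have not determined the sharp constant in Theorem 2. It also remains open what is attainable when the bettor may consult its wealth in addition to its register.

## Appendix A: Proof of Lemma 2

We drop the time index. We have $(1/\varphi)'=-\kappa(\varphi)$, where

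$$\kappa(v):=\frac{(1-v)^2}{v^2+(1-v)^2}\in(0,1)$$

is decreasing. Hence, for every $\eta>0$,

$$\frac1{\varphi(x+\eta s)}=\frac1\theta-\eta\bar\kappa s,\tag{13}$$

where $\bar\kappa$ is the average of $\kappa\circ\varphi$ between $x$ and $x+\eta s$. Since $\ln(1+\theta z)=-\ln(1-\theta b)$,

$$\xi=\int_0^b\Big(\frac\theta{1-\theta s}-\varphi(x+\eta s)\Big)ds=\int_0^b\frac{\theta^2s}{1-\theta s}\,\chi(s)\,ds,\qquad\chi(s):=\frac{1-\eta\bar\kappa}{1-\eta\bar\kappa\theta s}.\tag{14}$$

Without the factor $\chi$, the last integral equals $\psi(\theta b)$. So it suffices to show that $\chi(s)\ge\rho$. This is immediate when $\theta s\ge-1$, because the denominator of $\chi$ then lies in $(0,1+\eta]$.

Now let $s<0$ and $a:=\theta|s|>1$. Put $\lambda:=1-\rho\ge\eta$ and $\delta:=\lambda\theta a/(1+a)$. Comparing the integrands in (14), we see that $\chi(s)\ge\rho$ is equivalent to $\varphi(x-\eta|s|)\ge\theta-\delta$. This in turn is equivalent to $R'(\theta)-R'(\theta-\delta)\ge\eta|s|$. Using $|s|\le|b|\le1/(1-\theta)$,

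$$R'(\theta)-R'(\theta-\delta)=\frac\delta{\theta(\theta-\delta)}+\frac\delta{(1-\theta)(1-\theta+\delta)}\ge\lambda|s|\Big(\frac1{1+\rho a}+\frac{a^2}{1+a+\lambda a^2}\Big).$$

The bracket is at least one exactly when $\lambda a+\rho^2a^2\ge\rho$. This holds for $a\ge1$, because $\lambda+\rho^2-\rho=(1-\rho)^2$. ∎

## Appendix B: Proof of Theorem 5

Constants in this appendix may depend on $\eta$. A prime on $\theta$, $\ell$ or $V$ denotes its value in the next round.

**Power one for $\eta\le1$.** Theorem 4 covers $\eta<1$. Let $\eta=1$, let the payoffs have mean $\Delta>0$, and put $\theta_0:=\Delta/4$. While $\theta_t\le\theta_0$, the increments of $x_t$ are bounded by $2$ and have conditional mean at least $\Delta/2$. So $\theta_t>\theta_0$ infinitely often, almost surely.

By the conditional Borel–Cantelli lemma, infinitely many of these rounds also have $z_t\ge\Delta/2$, and hence $b_t\ge\Delta/4$. In each such round, (14) gives

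$$\xi_t\ge(1-\kappa(\theta_0))\,\theta_0^2\Delta^2/32,$$

and $x_{t+1}\ge R'(\theta_0)$. All $\xi_t$ are nonnegative and $\Psi$ is increasing. Thus (12) gives $\sup_tW_t=\infty$.

**A moment bound for the coin.** From now on the law is $\mathbb P_\Delta$ with $0\le\Delta<\frac14$. Then $\frac13\le|b_t|\le1$, and

$$\mathbb E[b_t|\mathcal F_{t-1}]=m(\theta_t),\qquad m(\theta):=\frac{4\Delta-\theta}{4-\theta^2}.$$

The function $R'(\theta)m(\theta)$ is bounded above on $(0,1)$. Expanding $x_{t+1}^2$ therefore gives

$$\mathbb E\,x_T^2=O(T).\tag{15}$$

**Parts (a) and (b).** Let $\eta\le1$ and let $\Delta>0$ be small. Choose a subsequence of horizons along which $T^{-1}\mathbb E\ln W_T\to\gamma$ and the time-averaged laws of $\theta_t$ converge weakly on $[0,1]$. Write $\langle\cdot\rangle$ for expectation under the limit law. Then

$$\gamma=\Delta\langle\theta\rangle-\tfrac18\langle\theta^2\rangle+O(\langle\theta^3\rangle),\qquad\gamma\le\Delta\langle\theta\rangle-\tfrac1{16}\langle\theta^2\rangle .\tag{16}$$

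By (15), $\langle m\rangle=0$. It follows that

$$\langle\theta\rangle=\Theta(\Delta),\qquad\langle\theta\rangle=4\Delta+O(\Delta\langle\theta^2\rangle+\langle\theta^3\rangle).\tag{17}$$

Since $\Psi$ is 1-Lipschitz, (12) and (15) show that $\gamma$ is also the limiting time average of $\mathbb E\xi_t$. In particular $\gamma\ge0$. Then (16), (17) and Jensen's inequality give $\langle\theta^2\rangle=\Theta(\Delta^2)$.

By (13), $\varphi(x+\eta s)/\theta\in[\frac12,\frac32]$ for $s$ between $0$ and $b$. Thus $1-\bar\kappa=\Theta(\theta^2)$. Uniformly in $\theta$, (14) now gives

$$\xi=\tfrac{1-\eta}8\theta^2+O(\theta^3)\ \text{ and }\ \xi=\Theta(\theta^2)\quad\text{if }\eta<1,\qquad\xi=\Theta(\theta^4)\quad\text{if }\eta=1.\tag{18}$$

To control higher moments, let $V:=e^{\Psi(x)/\eta}$. Put $p=2$ if $\eta<1$ and $p=4$ if $\eta=1$. Since $V'=V(1+\theta z)e^{-\xi}$, the drift of $V$ is at most $V(\Delta\theta-c\theta^p)$. We have

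$$\Psi(x)=\ln\theta-1+\frac\theta{1-\theta}+\ln(1-\theta).$$

So $V\ge c\theta^{1/\eta}$ everywhere, and $V\le C\theta^{1/\eta}$ for $\theta\le\frac12$. For small $\Delta$, the drift is therefore at most $C\Delta\theta^{1+1/\eta}-c\theta^{p+1/\eta}$ for all $\theta$, with a smaller $c$. As $V\ge0$, averaging over time gives

$$\langle\theta^{p+1/\eta}\rangle\le C\Delta\langle\theta^{1+1/\eta}\rangle .\tag{19}$$

Suppose $\eta<1$. Then (19) and Hölder's inequality give $\langle\theta^{2+1/\eta}\rangle=O(\Delta^{2+1/\eta})$, and hence $\langle\theta^3\rangle=O(\Delta^3)$. By (16)–(18),

$$\gamma=4\Delta^2-\tfrac18\langle\theta^2\rangle+O(\Delta^3)=\tfrac{1-\eta}8\langle\theta^2\rangle+O(\Delta^3).$$

Eliminating $\langle\theta^2\rangle$ gives $\gamma=\frac{4(1-\eta)}{2-\eta}\Delta^2+O(\Delta^3)$, which proves (a).

Suppose $\eta=1$. Then (19) gives $\langle\theta^5\rangle=O(\Delta^3)$, and (13) gives $\theta'=\theta(1+\theta z)+O(\theta^4)$. The drifts of the bounded quantities $\theta$ and $\theta^2$ are thus

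$$\Delta\theta^2+O(\theta^4)\qquad\text{and}\qquad2\Delta\theta^3+\tfrac14\theta^4+O(\theta^5).$$

Both average to zero. The first yields $\langle\theta^4\rangle\ge c\Delta\langle\theta^2\rangle$, and the second yields $\langle\theta^4\rangle\le C\langle\theta^5\rangle$. So $\langle\theta^4\rangle=\Theta(\Delta^3)$, and (18) proves (b).

**Part (c).** Let $\eta>1$, $c_0:=\min\{1,\eta-1\}$, $\ell:=\ln\theta$ and $y:=\theta z$. For $\theta\le1/(2\eta)$, (13) gives

$$\ell'-\ell=\eta y-\tfrac12\eta(2-\eta)y^2+O(\theta^3).$$

Let $\theta_0\le1/(4\eta)$ be a small constant. Choose a smooth function $h\le0$ with the following properties, where dots denote derivatives:

- $h=0$ on $[\ln\theta_0,\infty)$, and $\dot h=1$ near $-\infty$;
- $0\le\dot h\le1$, $|\ddot h|\le c_0/(2\eta)$ and $|h^{(3)}|\le1$.

Let $Z:=\ln(1+y)-(h(\ell')-h(\ell))/\eta$. For $\theta\le2\theta_0$, Taylor's theorem gives

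$$Z=(1-\dot h)y-\tfrac12y^2\big(1-(2-\eta)\dot h+\eta\ddot h\big)+O(\theta^3),$$

with an error constant that does not depend on $\theta_0$. The factor multiplying $-\frac12y^2$ is at least $c_0/2$, and $y^2=\theta^2/4$. So for $\theta_0$ small enough,

$$Z\le(1-\dot h)y-\lambda\theta^2,\qquad\lambda:=c_0/32 .$$

This also holds for $\theta>2\theta_0$, because then $\theta'\ge\theta_0$ and $Z=\ln(1+y)$.

For $a\ge0$ we have $\cosh a+2\Delta\sinh a\le e^{a^2/2+2\Delta a}$. Taking $a=\lambda(1-\dot h)\theta/2$ gives

$$\mathbb E[e^{\lambda Z}\,|\,\theta]\le\exp\big(-\tfrac78\lambda^2\theta^2+\lambda\Delta(1-\dot h)\theta\big).$$

The factor $1-\dot h$ vanishes for all small $\theta$. Hence, for all sufficiently small $\Delta\ge0$, the right side is at most $e^{-\lambda^2\theta^2/2}$ for every $\theta$. Define

$$M_t:=W_t^\lambda\exp\big(-\lambda h(\ln\theta_{t+1})/\eta\big).$$

Both $M_t$ and $M_t\exp(\frac12\lambda^2\sum_{s\le t}\theta_s^2)$ are then nonnegative supermartingales.

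Under $\mathbb P_0$, the inequality $1/\theta_t\le|x_t|+2$ and (15) give $\mathbb E_0\theta_t^{-2}=O(t)$. By Fatou's lemma, $\liminf_nn^{-2}\sum_{n<t\le2n}\theta_t^{-2}<\infty$ almost surely. By Cauchy–Schwarz, $\sum_{n<t\le2n}\theta_t^2$ does not tend to zero. So $\sum_t\theta_t^2=\infty$, and $M_t\to0$ almost surely under $\mathbb P_0$.

Since $M_\tau\ge1$ on $\{\tau<\infty\}$, Ville's inequality applied from time $n$ gives

$$\mathbb P_\Delta(\tau<\infty)\le\mathbb P_\Delta(\tau\le n)+\mathbb E_\Delta\min\{1,M_n\}.$$

Letting $\Delta\downarrow0$ and then $n\to\infty$ proves (c). In particular, power one fails for $\eta>1$. ∎
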